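# Speed versus Robustness in Adaptive Stabilization of Unknown Linear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive controller must follow slow parameter changes and also tolerate small effects that no slowly varying linear model describes. We determine how these two demands conflict. We consider state feedback with $n$ states and $m$ inputs, frozen-time models with norm at most $M$ and LQR value matrix at most $\kappa I$, and an unmodeled perturbation of relative size $\epsilon$. Stability means exponential stability in the mean with a bounded noise gain. Fix $M\ge5$ and $\kappa\ge100$, let $n>m\ge8$, and let $\epsilon$ lie below a threshold depending only on $(M,\kappa)$. The shortest tolerable dwell time and the reciprocal of the largest tolerable drift then lie between $c\,m\,e^{c\epsilon^2m}$ and $C\,m\,e^{C\epsilon^2m}$, with $c$ absolute and $C$ polynomial in $(M,\kappa)$. This holds for deterministic controllers under linear or nonlinear perturbations, and for randomized controllers under nonlinear perturbations. In contrast, against arbitrarily fast linear perturbations fixed in advance, random probing reduces both quantities to order $m$. For time-invariant plants with unmodeled dynamics, the logarithm of the best deterministic $\ell_2$-gain obeys the same exponential bounds. This addresses the underactuated case left open by Chen, Ghai, Hazan and Megretski.

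**Keywords:** Adaptive control; time-varying systems; robustness; fundamental limits; data-driven control.

## 1 Introduction

Several recent methods control unknown linear time-varying (LTV) systems from closed-loop data. They use convex body chasing over a known polytope of stabilizable models [2], certainty equivalence over a small convex set [3], or restarted least squares backed by given stabilizing gains [4]. Zhao and Dörfler [1] combine normalized least squares with policy gradient steps. Assuming an initial stabilizing gain and persistent excitation, they certify stability under slow drift and under small jumps separated by a dwell time.

A physical plant is only approximately a slowly varying linear system. The quadrotor experiment in [1] is an example, and it lies outside the theory of that paper. Suppose that vibration or nonlinearity adds an error of relative size $\epsilon$. The identification bound of [1] then gains a term $\epsilon/\gamma$, where $\gamma$ is the normalized excitation level. Normalized regressors have norm at most one, so $\gamma\le(n+m)^{-1/2}$. The margin that this analysis can certify therefore vanishes as the dimension grows. For a known plant, the margin of the linear quadratic regulator (LQR) has no such dependence.

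Robustness has been a central concern of adaptive control since the examples of Rohrs et al. [5]. Classical designs tolerate sufficiently small perturbations and sufficiently slow drift [6,7]. For time-invariant plants, the search method of Cusumano and Poolla [8] has a dimension-free margin, but its known gain bound is doubly exponential in the dimension [9]. Chen, Ghai, Hazan and Megretski [9] obtain a margin of order $n^{-1/2}$ and a gain $2^{\tilde O(n)}$ for fully actuated plants. They name the underactuated case as their main open question, and ask whether a dimension-free margin can be achieved efficiently.

We show that a square-root barrier is intrinsic and determine the price of crossing it. Let $\delta^*$ be the largest tolerable drift and $\tau^*$ the shortest tolerable dwell time, for stability in the mean. Fix a norm bound $M\ge5$ and an LQR bound $\kappa\ge100$. Let $n>m\ge8$, and let $\epsilon$ be small in terms of $(M,\kappa)$ alone. Up to constant factors, $1/\delta^*$ and $\tau^*$ behave as follows.

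| | Linear perturbation, arbitrarily fast | Nonlinear perturbation |
|---|---|---|
| Deterministic controller | $m\,e^{\Theta(\epsilon^2m)}$ | $m\,e^{\Theta(\epsilon^2m)}$ |
| Randomized controller | $m$ | $m\,e^{\Theta(\epsilon^2m)}$ |

Our contributions, in this range of parameters, are the following.

- We construct a deterministic controller that attains the exponential entries. It needs no initial stabilizing gain, excitation assumption, controllability or noise bound, and jumps may be arbitrarily large within the model class. Its constants do not depend on $n$.
- We prove matching lower bounds for all causal controllers, up to the constants in the prefactor and the exponent. They hold with a known input matrix and a single unactuated state.
- We show that Gaussian probing removes the exponential factor for linear perturbations that are fixed in advance. Random probing is thus exponentially better than every deterministic strategy, however persistently exciting.
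- For time-invariant plants, we show that the optimal deterministic $\ell_2$-gain has logarithm of order $m\,e^{\Theta(\epsilon^2m)}$. For underactuated plants, a dimension-free margin forces a doubly exponential gain, regardless of computation.

Several ingredients come from earlier work. Hiding one direction behind a small misspecification is the device of [11,12] in reinforcement learning. The geometry behind our exponent is the approximation of a ball by polytopes [13,14]. The lower bound of order $m$ adapts the argument of [10]. The controller uses discount annealing [15–17], alternates identification with redesign as in [18], and computes gains from a regularized trajectory fit in the spirit of [19]. Random inputs are used to suppress structured errors in [20,21]. The main new step in the upper bounds is to make annealing work on one perturbed trajectory, from input responses alone, with constants that do not compound from stage to stage.

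Section 2 gives preliminaries and Section 3 formulates the problems. Section 4 presents the controller, its certificates and the converse results. Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a sequence of vectors, $\|\cdot\|_2$ is its $\ell_2$ norm and $\|\cdot\|_\infty$ is the largest norm of an entry. A finite sequence is identified with the matrix that has its entries as columns. Convolution is denoted by $*$.

### 2.1 The LQR and the model class

Write $\theta=[A,B]$ and $z=(x,u)$. For a stabilizable $\theta$, let $P$ and $K_*$ be the value matrix and optimal gain for the cost $\sum_t\|z_t\|^2$. For $M,\kappa\ge1$, define
$$
\Theta=\{\theta\in\mathbb R^{n\times(n+m)}:\ \theta\text{ is stabilizable},\ \|\theta\|\le M,\ P\preceq\kappa I\}.\tag{1}
$$
If $\theta\in\Theta$ and $\rho\ge1$, then $\theta/\rho\in\Theta$, because the same gain has no larger cost.

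Let $F_*=A+BK_*$ and $\|x\|_P^2=x^\top Px$. The equation $P=I+K_*^\top K_*+F_*^\top PF_*$ gives
$$
\|[I;K_*]\|\le\sqrt\kappa,\qquad \|F_*x\|_P\le\Big(1-\frac1{2\kappa}\Big)\|x\|_P,\qquad \sum_{j\ge0}\|F_*^j\|\le2\kappa^{3/2}.\tag{2}
$$
By small gain, $K_*$ tolerates relative perturbations below $1/(2\kappa^2)$ in every dimension. Completing squares shows that every square-summable trajectory of $\theta$ satisfies
$$
\|z_{\ge0}\|_2^2\ge\|x_0\|_P^2+\|u_0-K_*x_0\|^2.\tag{3}
$$

### 2.2 Nets and Gaussian estimates

Let $g$ be standard Gaussian in $\mathbb R^d$. We use the following standard facts; see [22] for (F1)–(F3) and [23] for (F4).

- **(F1)** The unit sphere of $\mathbb R^d$ has a $1/2$-net of at most $5^d$ points. For every matrix $E$ with $d$ columns, $\|E\|\le2\max_c\|Ec\|$, where $c$ ranges over the net.
- **(F2)** If $f$ is $\lambda$-Lipschitz, then $\Pr(f(g)>\mathbb Ef(g)+t)\le e^{-t^2/(2\lambda^2)}$.
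- **(F3)** For $q\ge m$, the singular values of an $m\times q$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt q$ with probability at least $1-2e^{-t^2/2}$.
- **(F4)** For any vectors $v_i$, $\Pr(|v_i^\top g|\le t\ \forall i)\ge\prod_i\Pr(|v_i^\top g|\le t)$.
- **(F5)** $\Pr(|g_1|>t)\le e^{-t^2/2}$ and $\Pr(\|g\|^2\le d/4)\le e^{-0.3d}$.

## 3 Problem formulations

### 3.1 Perturbed LTV systems

Consider
$$
x_{t+1}=A_tx_t+B_tu_t+p_t+w_t,\qquad \theta_t=[A_t,B_t].\tag{4}
$$

**Assumption 1 (Models and noise).** For all $t$, $\theta_t\in\Theta$ and $\|w_t\|\le w_m$.

**Assumption 2 (Perturbation).** We have $p_t=f_t(z_t)$ for measurable maps satisfying $\|f_t(z)\|\le\epsilon\|z\|$.

We call this the *nonlinear* class. Its *linear* subclass consists of the maps $f_t(z)=\Delta_tz$ with $\|\Delta_t\|\le\epsilon$. Neither class restricts how fast $f_t$ changes.

A causal controller knows $(M,\kappa,\epsilon)$ and chooses $u_t$ from $x_0,\dots,x_t$. A randomized controller may also use a private random seed. The sequences $\theta_t,f_t,w_t$ are arbitrary, but they do not depend on the seed.

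**Definition 1 (Stability in the mean).** A controller stabilizes a family of systems (4) if there are $c_0>0$ and $\varrho\in(0,1)$ such that
$$
\mathbb E\|x_t\|\le c_0\varrho^t\|x_0\|+c_0w_m\tag{5}
$$
for every member of the family and all $t$, $x_0$ and $w_m$. For deterministic controllers the expectation is omitted.

### 3.2 Slowly time-varying and piecewise-constant systems

We use the two kinds of variation studied in [1]. The model has *drift* $\delta$ if $\|\theta_{t+1}-\theta_t\|\le\delta$ for all $t$. It has *dwell time* $\tau$ if it is constant on consecutive intervals of length at least $\tau$.

**Problem 1.** Find the supremum $\delta^*$ of all $\delta$ such that one controller stabilizes all systems (4) with drift $\delta$.

**Problem 2.** Find the least integer $\tau^*$ such that one controller stabilizes all systems (4) with dwell time $\tau^*$.

Each problem has four versions, according to the type of controller and the class of perturbations.

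## 4 Robust adaptive control for LTV systems

### 4.1 The adaptive control method

Let $C_0$ be a sufficiently large absolute constant, and set
$$
\ell=\lceil C_0M\kappa^2\rceil,\quad \mu=\ell^4,\quad\Gamma=\ell^6,\quad\beta=1-\frac1{2\Gamma},\quad N=\Gamma^2,\quad\eta=\Gamma^{-5},\quad\nu=\Gamma^{-22},\quad C=\Gamma^{45}.\tag{6}
$$
None of these constants depends on $n$ or $m$. The method assumes $\epsilon\le1/C$.

The controller learns in stages, each of which lowers the closed-loop growth rate by the factor $\beta$.

**Definition 2 (Admissible gain).** A gain $K$ is $\rho$-admissible for $\theta$ if $\|K\|\le\Gamma$ and the matrix $F=(A+BK)/\rho$ satisfies $\|F^j\|\le\Gamma\beta^j$ for all $j\ge0$.

Under $u=Kx+e$, the scaled plant $\theta/\rho$ has the following impulse response from $e$ to $z$:
$$
G_0=[0;I],\qquad G_j=[I;K]F^{j-1}B/\rho\quad(j\ge1).\tag{7}
$$
A stage probes the plant, estimates $G$, and computes the next gain.

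**Probing.** We use a matrix $V=[v_0,\dots,v_{q-1}]$ such that every unit vector $a\in\mathbb R^m$ can be written as
$$
a=Vc,\qquad \|c\|\le2,\qquad\|c\|_1\le2\sqrt s.\tag{8}
$$
The Euclidean bound is ordinary excitation. The $\ell_1$ bound limits the amplification of errors that are chosen separately for each probe. We consider two designs.

*Net probes.* Let $k=\max\{1,\lceil2\epsilon^2m/\nu^2\rceil\}$ and $s=\lceil m/k\rceil$. Split the input coordinates into $s$ blocks of size at most $k$. The columns of $V$ are the points of a net from (F1) in each block. Approximating successive residuals writes any vector $a'$ in a block with coefficients of $\ell_1$ norm at most $2\|a'\|$, and (8) follows by summing over blocks. Since $k\le m$, we have $s\le2m/k$, and hence
$$
\epsilon\sqrt s\le\nu,\qquad qk\le2m5^k.\tag{9}
$$

*Gaussian probes.* Let $k=1$ and $s=q=36m$. At each stage, draw $V$ with independent $\mathcal N(0,1/q)$ entries, and redraw until its singular values lie in $[1/2,3/2]$. By (F3), a draw is accepted with probability above $1/2$. Then (8) holds with $c=V^\dagger a$.

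Both designs satisfy $\|V\|\le5^k$ and $\|V\|_\infty\le2$.

**Estimation.** For a matrix with any number of columns, define the norm
$$
\|E\|_{(s)}=\min\{\|E_1\|+\sqrt s\,\|E_2\|_\infty:\ E=E_1+E_2\}.
$$
Let $Y_j$ collect the scaled measurements taken $j$ steps after each probe. We set
$$
\hat G_j\in\arg\min_{X}\|Y_j-XV\|_{(s)}\quad(0\le j<N),\qquad \hat G_j=0\quad(j\ge N).\tag{10}
$$
This is a semidefinite program. For Gaussian probes the objective is the spectral norm, and the least-squares estimate $Y_jV^\dagger$ is a minimizer.

**Policy update.** For $e=(e_i)_{|i|\le N}$, write $\hat z=(\hat x,\hat u)=\hat G*e$. Given a state $x$, solve
$$
J(x)^2=\min_e\ \|\hat z_{\ge0}\|_2^2+\mu^2\|\hat x_0-x\|^2+\mu^2\eta^2\|e\|_2^2,\tag{11}
$$
and set $K'x=\hat u_0$. The minimizer is unique and linear in $x$, so $K'$ is a matrix. Comparison with $e=0$ gives $\|K'\|\le\mu$ for any data.

**Algorithm 1:** Learn$(r)$, called at time $t_0$.

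1. If $r=0$, apply zero input for the $L$ steps specified below and return $K=0$. Otherwise set $K=0$, and track $S_t=r+\sum_{i=t_0}^{t-1}\|z_i\|+\|x_t\|$.
2. Let $h$ be the least integer with $\beta^{-h}\ge2M$. For $\rho=\beta^{-h},\dots,\beta^{-1}$, perform steps 3–5.
3. Let $t_1$ be the current time and $\sigma=qS_{t_1}/\nu$. Put $e_{lkN}=v_l$ for $0\le l<q$, and $e_i=0$ otherwise.
4. For $0\le i<qkN$, apply $u_{t_1+i}=Kx_{t_1+i}+\sigma\rho^ie_i$ and record $\tilde z_i=z_{t_1+i}/(\sigma\rho^i)$.
5. Form $Y_j=[\tilde z_{lkN+j}]_{l=0}^{q-1}$, solve (10) and (11), and replace $K$ by $K'$.
6. Return $K$.

A call lasts $L=hqkN\le\Gamma^4qk$ steps.

**Algorithm 2:** Adaptive controller.

1. Divide time into periods of length $T=\Gamma^2L$.
2. At the start $t_0$ of each period, call Learn$(\|x_{t_0}\|)$.
3. Apply the returned gain, without probing, until the period ends.

### 4.2 Certificates for slowly time-varying and piecewise-constant systems

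We first bound the identification error. Consider a call with $r>0$, and put $\theta=\theta_{t_0}$. Suppose that during the call
$$
\sum_t\|\theta_{t+1}-\theta_t\|\le\nu5^{-k},\tag{12}
$$
$$
\|p_t+w_t\|\le r+\epsilon\sum_{i=t_0}^t\|z_i\|.\tag{13}
$$

**Lemma 1.** Let (12) and (13) hold, and let a stage start with a gain that is $\rho$-admissible for $\theta$.

(a) With net probes,
$$
\sum_{j\ge0}\|\hat G_j-G_j\|\le\eta.\tag{14}
$$

(b) With Gaussian probes, a linear perturbation and $\|w_t\|\le r$, (14) holds with probability at least $1-e^{-q\Gamma^8/4}$, conditionally on the past of the stage.

The response $G$ does not identify $A$ on directions that the input cannot reach. The next lemma shows that this information is unnecessary. It also returns the same constant $\Gamma$ that it assumes, so the stages can be repeated without deterioration.

**Lemma 2.** Let $\theta\in\Theta$ and $\rho\ge1$, and let $K$ be $\rho$-admissible for $\theta$. If (14) holds, then the gain $K'$ from (11) is $\beta\rho$-admissible for $\theta$.

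These lemmas lead to the two certificates.

**Theorem 1 (Deterministic probing).** Let $n,m\ge1$ and $\epsilon\le1/C$, and let Assumptions 1 and 2 hold. Algorithm 2 with net probes stabilizes all systems (4) that have either drift $\delta$ or dwell time $\tau$, where
$$
\frac1\delta\ge C\,m\,e^{C\epsilon^2m},\qquad \tau\ge C\,m\,e^{C\epsilon^2m}.
$$

**Theorem 2 (Random probing).** Let $n,m\ge1$ and $\epsilon\le1/C$, and let Assumptions 1 and 2 hold with a linear perturbation. Algorithm 2 with Gaussian probes stabilizes all systems (4) that have either drift $\delta\le1/(Cm)$ or dwell time $\tau\ge Cm$.

The two theorems differ because of how errors add up. A perturbation tailored to known probes can align all $q$ errors, which gives an error matrix of norm proportional to $\epsilon\sqrt q$. A linear perturbation fixed before Gaussian probes are drawn is very unlikely to do so. The norm then stays proportional to $\epsilon$.

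### 4.3 Converse results

**Theorem 3.** Let $n>m\ge8$, $M\ge5$, $\kappa\ge100$ and $0\le\epsilon\le1$.

(a) In all four versions of Problems 1 and 2, both $1/\delta^*$ and $\tau^*$ are at least $m/128$.

(b) If the controller is deterministic or the perturbation class is nonlinear, both are at least
$$
10^{-4}\,m\,e^{\epsilon^2m/128}.
$$

These bounds already hold when $w_t=0$, the input matrix is constant and known, and each $f_t$ is an $\epsilon$-Lipschitz function of the state alone.

Theorems 1–3 together give the table in Section 1. The exponential bound comes from the plant
$$
y_{t+1}=2y_t+b_t^\top\xi_t,\qquad \xi_{t+1}=u_t,\qquad y_t\in\mathbb R,\ \ \xi_t\in\mathbb R^m.\tag{15}
$$
For a known constant unit vector $b$, its state can be driven to zero in two steps. A controller that does not know $b$ must first find a direction whose correlation with $b$ is of order $\epsilon$, since the perturbation can erase a weaker signal. Such directions are exponentially rare.

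### 4.4 Time-invariant systems with unmodeled dynamics

Now let $\theta\in\Theta$ be constant and $x_0=0$. Replace Assumption 2 by
$$
\|p_{0:t}\|_2\le\epsilon\|z_{0:t}\|_2\quad\text{for all }t,\tag{16}
$$
which admits perturbations with memory. Let $\gamma^*$ be the infimum of all $\gamma$ for which one deterministic causal controller ensures $\|x\|_2\le\gamma\|w\|_2$ for all such $\theta$ and $p$ and all $w\in\ell_2$.

**Theorem 4.** Let $n>m\ge8$, $M\ge5$, $\kappa\ge100$ and $\epsilon\le1/C$. Then
$$
10^{-4}\,m\,e^{\epsilon^2m/128}\ \le\ \log\gamma^*\ \le\ C\,m\,e^{C\epsilon^2m}.
$$
The upper bound holds for all $n,m,M,\kappa\ge1$. Both bounds remain valid if $z$ is replaced by $x$ in (16), which is the model of [9].

In this range, a gain $e^{O(m)}$ is achievable if and only if $\epsilon=O(m^{-1/2})$. If also $\epsilon\le\nu/\sqrt{2m}$, the net probes are the signed coordinate vectors, and the controller solves only convex programs of size polynomial in $(n,m,M,\kappa)$. For fixed $\epsilon>0$, the optimal gain is doubly exponential in $m$.

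### 4.5 Discussions

Stability in the mean is sensitive to rare events, and the proof of Theorem 3(b) for randomized controllers uses this. If the perturbation need not be Lipschitz, the obstruction also occurs with high probability. In (15), take $y_0=1$ and a constant $b$ drawn uniformly from the sphere. Let the perturbation cancel $b^\top\xi$ whenever $|b^\top\xi|\le\epsilon\|\xi\|$. Until this condition fails, the trajectory is the one for $b=0$. For each unit vector $v$, we have $\Pr(|b^\top v|>\epsilon)\le2e^{-\epsilon^2m/2}$ [24]. Every randomized controller therefore has $y_t=2^t$ with probability at least $1-2te^{-\epsilon^2m/2}$.

The constants in (6) are polynomials of high degree, and Algorithm 2 has large transients. It establishes what is achievable and is not meant as a practical tuning, so we report no simulations. Unlike [1], we do not bound a frozen-time optimality gap. Also, (5) measures decay from the initial time, whereas the stability notion in [1] allows every starting time.

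## 5 Conclusions

For small perturbations of uniformly stabilizable underactuated plants, we have determined how the tolerable drift and dwell time depend on the perturbation level and the dimensions, up to constants in the prefactor and the exponent. Robustness of order $m^{-1/2}$ costs only a constant factor in adaptation speed. Beyond that level the cost is exponential in $\epsilon^2m$, unless the perturbation is linear and the controller is randomized. The exact constant in the exponent, the behavior near the known-model robustness margin, and output feedback remain open.

## Appendix

We use repeatedly that $C_0$ is large. In particular, $\Gamma$ exceeds each fixed multiple of $M\kappa$ that occurs. Likewise, $\beta^N\le e^{-\Gamma/2}$ is smaller than each of the finitely many negative powers of $\Gamma$ that occur.

We also need a perturbation bound. Let $\|F^j\|\le\Gamma\beta^j$ for all $j$, and put $\beta_1=1-1/(4\Gamma)$. If $x_{i+1}=Fx_i+d_i+\omega_i$ with $\|d_i\|\le4\nu\Gamma\|x_i\|$, then
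$$
\|x_i\|\le\Gamma\beta_1^i\|x_0\|+\Gamma\sum_{l<i}\beta_1^{\,i-1-l}\|\omega_l\|.\tag{17}
$$
To see this, use the norm $|x|=\sup_j\beta^{-j}\|F^jx\|$. It satisfies $\|x\|\le|x|\le\Gamma\|x\|$ and $|Fx|\le\beta|x|$, and we have $\beta+4\nu\Gamma^2\le\beta_1$.

### A Proof of Lemma 1

Let $H_0=0$ and $H_j=[I;K]F^{j-1}$ for $j\ge1$. Admissibility gives
$$
\|G_j\|,\|H_j\|\le\Gamma^3\beta^j,\qquad \sum_j\|G_j\|,\ \sum_j\|H_j\|\le2\Gamma^4.\tag{18}
$$
Put $d_{-1}=\tilde x_0$. For $t=t_1+i$ in the stage, put
$$
d_i=\rho^{-1}(\theta_t-\theta)\tilde z_i+\frac{p_t+w_t}{\sigma\rho^{i+1}}.\tag{19}
$$
Then $\tilde z=G*e+H*d$ throughout the stage, and $\|d_{-1}\|\le\nu/q$.

The norm $\|\cdot\|_{(s)}$ satisfies $\|XE\|_{(s)}\le\|X\|\|E\|_{(s)}$. It does not increase when columns are deleted, shifted or set to zero. Convolution with $G$ or $H$ therefore multiplies it by at most $2\Gamma^4$.

**Step 1: reduction.** We claim that (14) follows from
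$$
\|d\|_{(s)}\le\nu\Gamma^9.\tag{20}
$$
Every $c$ as in (8) satisfies $\|Ec\|\le2\|E\|_{(s)}$. By (8) and the minimality in (10),
$$
\|\hat G_j-G_j\|\le2\|(\hat G_j-G_j)V\|_{(s)}\le4\|Y_j-G_jV\|_{(s)}\qquad(j<N).
$$
The matrix $Y_j-G_jV$ is the sum of a submatrix of $H*d$ and $\sum_{l\ge1}G_{j+lkN}V^{(l)}$, where $V^{(l)}$ is $V$ shifted by $l$ columns. The latter sum has norm at most $2\Gamma^4\beta^{kN}5^k\le10\Gamma^4\beta^N$. Adding the tail $j\ge N$ gives
$$
\sum_j\|\hat G_j-G_j\|\le8N\Gamma^4(5\beta^N+\nu\Gamma^9)+2\Gamma^4\beta^N\le\eta.
$$

**Step 2: net probes.** Since $\rho^{-1}\le\beta$, condition (13) gives
$$
\|p_t+w_t\|\le S_{t_1}+2\Gamma\epsilon\,\sigma\rho^i\|\tilde z\|_\infty.
$$
The second term in (19) thus has norm at most $\nu/q+2\Gamma\epsilon\|\tilde z\|_\infty$. Together with (12) and (18), this yields
$$
\|d\|_\infty\le\nu+3\Gamma\nu\|\tilde z\|_\infty,\qquad\|\tilde z\|_\infty\le2\Gamma^4(2+\|d\|_\infty).
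$$
Hence $\|\tilde z\|_\infty\le\Gamma^5$. By (9), the second term in (19), together with $d_{-1}$, contributes at most $\nu+2\nu\Gamma^6$ to $\|d\|_{(s)}$.

For the first term, write $\theta_t-\theta$ as a sum of increments. Each increment multiplies a copy of $\tilde z$ in which some columns are set to zero. By (12), the contribution is at most
$$
\nu5^{-k}\|\tilde z\|_{(s)}\le2\nu5^{-k}\Gamma^4\big(5^k+\|d\|_{(s)}\big).
$$
Combining the two contributions gives $\|d\|_{(s)}\le\nu\Gamma^7$. This proves (a).

**Step 3: Gaussian probes.** Condition on the past of the stage. The matrices $E_i=(\theta_t+\Delta_t-\theta)/\rho$ do not depend on $V$, and $\|E_i\|\le\nu$. Moreover,
$$
d_i=E_i\tilde z_i+\frac{w_t}{\sigma\rho^{i+1}}.
$$
The closed loop is linear. By (17), its response $\tilde z_i$ to a probe or an additive disturbance at time $l\le i$ has gain at most $\Gamma^3\beta_1^{i-l}$.

Split $d=d^0+d^1$, where $d^0$ is due to $\tilde x_0$ and $w$, and $d^1$ is due to the probes. Then $\|d^0\|_\infty\le2\nu/q$, so $\|d^0\|_{(s)}\le2\nu$. Also,
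$$
d^1_i=\sum_{l\le i}X_{il}e_l,\qquad\|X_{il}\|\le\nu\Gamma^3\beta_1^{i-l},
$$
with matrices $X_{il}$ that do not depend on $V$.

Fix a unit vector $c\in\mathbb R^{qN}$. Young's convolution inequality gives
$$
\sum_ic_id_i^1=\sum_{l<q}Z_lv_l,\qquad\sum_l\|Z_l\|^2\le\omega^2,\qquad\omega=4\nu\Gamma^4.
$$
Suppose first that $V$ is Gaussian without rejection. Each $Z_l$ has $m$ columns, so this vector has mean squared norm at most $\omega^2m/q\le\omega^2$. Its norm is $(\omega/\sqrt q)$-Lipschitz in the underlying standard Gaussians. By (F2), it exceeds $\omega(1+\Gamma^4)$ with probability at most $e^{-q\Gamma^8/2}$.

Take a union bound over a net from (F1). Rejection sampling at most doubles the failure probability. Thus $\|d^1\|\le16\nu\Gamma^8$, except with probability
$$
2\cdot5^{qN}e^{-q\Gamma^8/2}\le e^{-q\Gamma^8/4}.
$$
This gives (20) and proves (b). ∎

### B Proof of Lemma 2

Replace $\theta$ by $\theta/\rho\in\Theta$, so that $B,P,K_*,F_*$ refer to the scaled plant. Put $D=K'-K_*$, so that $\|D\|\le2\mu$. We show that $D$ is small on the states reached by an impulse under optimal feedback, and then close the loop by small gain.

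**Step 1: an upper bound on $J$.** Fix $0\le j<\ell$ and a unit vector $a$, and let $x=F_*^jBa$. Let $z^*$ be the trajectory that starts from rest, has input $a$ at time $-j-1$, and follows $K_*$ afterwards. Then
$$
x_0^*=x,\qquad\|z^*_{\ge0}\|_2=\|x\|_P\le M\sqrt\kappa,\qquad\|z^*\|_2\le2M\sqrt\kappa.
$$
We have $z^*=G*e^*$ with $e^*=u^*-Kx^*$. By (2), $\|e^*\|_2\le\Gamma^2$ and $\|e^*_{>N}\|_2\le\Gamma^2\beta^N$.

Let $e$ be the restriction of $e^*$ to $[-N,N]$. By (14) and (18),
$$
\|\hat G*e-z^*\|_2\le\eta\Gamma^2+2\Gamma^6\beta^N\le2\eta\Gamma^2.
$$
Using this $e$ in (11) gives
$$
J:=J(x)\le\|x\|_P+5\mu\eta\Gamma^2\le\|x\|_P+1/\mu\le2M\sqrt\kappa.\tag{21}
$$

**Step 2: the computed input is nearly optimal.** Now let $e$ be the minimizer in (11). The sequence $z=G*e$ is a square-summable trajectory of the scaled plant, and $\|z-\hat z\|_2\le\eta\|e\|_2\le J/\mu$. Therefore
$$
\|x_0-x\|\le2J/\mu,\qquad\|u_0-K'x\|\le J/\mu,\qquad\|z_{\ge0}\|_2\le J+J/\mu.
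$$
With (3) and (21), these imply
$$
0\le\|z_{\ge0}\|_2-\|x_0\|_P\le7M\kappa/\mu,\qquad\|z_{\ge0}\|_2+\|x_0\|_P\le8M\sqrt\kappa.
$$
By (3), $\|u_0-K_*x_0\|\le8M\kappa/\sqrt\mu$. Hence
$$
\|Dx\|\le\frac{8M\kappa}{\sqrt\mu}+\frac{3\sqrt\kappa J}{\mu}\le\frac{14M\kappa}{\ell^2}.
$$
We use this bound for $j<\ell$, and (2) for $j\ge\ell$. Since $\ell/(2\kappa)\ge\sqrt\ell$,
$$
\sum_{j\ge0}\|DF_*^jB\|\le\frac{14M\kappa}{\ell}+4\mu M\kappa^{3/2}e^{-\ell/(2\kappa)}\le\frac14+\ell^5e^{-\sqrt\ell}\le\frac12.\tag{22}
$$

**Step 3: stability on the whole state space.** Let $\Phi=F_*+BD$ be the new closed-loop matrix. Then
$$
\Phi^t=F_*^t+\sum_{i<t}F_*^{t-1-i}BD\Phi^i.
$$
Multiply by $D$, take norms, and sum over a finite horizon. By (2) and (22), we get $\sum_t\|D\Phi^t\|\le8\mu\kappa^{3/2}$. The same identity then gives
$$
\sum_{t\ge0}\|\Phi^t\|\le2\kappa^{3/2}\big(1+8M\mu\kappa^{3/2}\big)\le\Gamma.
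$$

It remains to turn this sum into a decay rate. If $\Phi^t\ne0$, put $\Sigma_t=\sum_{i\le t}\|\Phi^i\|^{-1}$. Submultiplicativity gives $\|\Phi^t\|\Sigma_t\le\Gamma$. Thus $\Sigma_t-\Sigma_{t-1}\ge\Sigma_t/\Gamma$, and so $\Sigma_t\ge(1-1/\Gamma)^{-t}$. It follows that
$$
\|\Phi^t\|\le\Gamma(1-1/\Gamma)^t\le\Gamma\beta^{2t}.
$$
Since $\|K'\|\le\mu\le\Gamma$, the gain $K'$ is $\beta\rho$-admissible. ∎

### C Proof of Theorems 1 and 2

We first bound the growth during a call, whether or not learning succeeds.

**Lemma 3.** Let $\|x_{t_0}\|\le r$ and $W\ge0$, and let (13) hold with $r+W$ in place of $r$. Then, for any variation of $\theta_t$ in $\Theta$,
$$
S_t\le\Gamma^{3L}(2r+W)\qquad(t_0\le t\le t_0+L).
$$

*Proof.* The sequence $S_t$ is nondecreasing, and every gain used has norm at most $\Gamma$. Let $\pi_t$ be the norm of the applied probe. Then
$$
\|z_t\|\le2\Gamma S_t+\pi_t,\qquad S_{t+1}\le2S_t+W+(M+2)\|z_t\|.
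$$
Hence $S_{t+1}+W\le\Gamma^2(S_t+W+\pi_t)$. Since $\rho\le4M\le\Gamma$, we have $\pi_{t_1+i}\le2(q/\nu)S_{t_1}\Gamma^i$. A stage therefore multiplies $S+W$ by at most
$$
\Gamma^{2qkN}(1+4q/\nu)\le\Gamma^{3qkN}.
$$
Multiplying over the stages proves the claim. ∎

Let $X_j=\|x_{jT}\|$ and $\Lambda=e^{\Gamma T}=e^{\Gamma^3L}$. Outside the calls,
$$
\|x_{t+1}\|+w_m\le\Gamma^2(\|x_t\|+w_m).
$$
With Lemma 3, this shows that in every period
$$
\|x_t\|\le\Lambda(X_j+w_m)\qquad(jT\le t\le(j+1)T).\tag{23}
$$

Call a period *calm* if the total variation of $\theta_t$ within it is at most $\nu5^{-k}$. Consider a calm period with $X_j>w_m$. Then (12) and (13) hold, and the zero gain is $\beta^{-h}$-admissible. By Lemmas 1 and 2, the returned gain is $1$-admissible for $\theta_{jT}$. With net probes this is certain. With Gaussian probes, $L\le\Gamma^4q$, so the failure probability is at most
$$
\Gamma^2e^{-q\Gamma^8/4}\le e^{-L}/(2\Lambda).
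$$

On success, (17) applies during the rest of the period. With Lemma 3 it gives
$$
X_{j+1}\le2\Gamma^{3L+1}\beta_1^{T-L}X_j+4\Gamma^2w_m\le\tfrac12e^{-L}X_j+4\Gamma^2w_m.
$$
On failure, or when $X_j\le w_m$, we use (23). In all cases,
$$
\mathbb EX_{j+1}\le\lambda_j\,\mathbb EX_j+2\Lambda w_m,\tag{24}
$$
where $\lambda_j=e^{-L}$ for calm periods and $\lambda_j=\Lambda$ for the others.

If $\delta\le\nu5^{-k}/T$, every period is calm. If $\tau\ge\Gamma^4T$, at most $1+j/\Gamma^4$ of any $j$ consecutive periods fail to be calm. In either case, a product of $j$ consecutive factors in (24) is at most $e^L\Lambda e^{-Lj/2}$. Iterating (24) and applying (23) proves (5).

Finally, net probes have $T\le2\Gamma^6m5^k$ and $k\le1+2\epsilon^2m/\nu^2$. Both $5^kT/\nu$ and $\Gamma^4T$ are then at most $Cme^{C\epsilon^2m}$. Gaussian probes have $k=1$ and $T\le36\Gamma^6m$, so both quantities are at most $Cm$. ∎

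### D Proof of Theorem 3

Take $w=0$. Unused state coordinates have zero dynamics and start at zero. We may draw the plant at random, because (5) is uniform over plants and is preserved by averaging.

For an integer $\tau\ge1$ and $j\ge0$, define weights
$$
\phi_j(t)=\max\{0,1-|t/\tau-j|\}\quad\text{(drift)},\qquad \phi_j(t)=\mathbf 1\{j\tau\le t<(j+1)\tau\}\quad\text{(switching)}.
$$
In both cases the weights sum to one, and at each time some weight is at least $1/2$. Each weight is supported on at most $2\tau$ consecutive times.

**Part (a).** Let $\tau=\lfloor m/8\rfloor\ge m/16$. On $\mathbb R^m$, take $\|x_0\|=1$, $p=0$ and
$$
x_{t+1}=A_tx_t+u_t,\qquad A_t=4\sum_j\phi_j(t)O_j,
$$
where the $O_j$ are independent Haar orthogonal matrices. The input $-A_tx$ shows that $P\preceq17I$, so $\theta_t\in\Theta$. The model has drift at most $8/\tau$ or dwell time $\tau$.

Let $r_t$ be the distance from $x_t$ to the span of the preceding $2\tau$ states, or of all preceding states if there are fewer. Fix $t$, and choose $j$ with $\phi_j(t)\ge1/2$. Condition on the seed, on all other $O_l$, and on the vectors $O_jx_i$ for which $i<t$ and $\phi_j(i)>0$. This determines $x_0,\dots,x_t$ and $u_t$.

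Let $U$ be the span of these $x_i$. Each $x_i$ is determined by the information revealed before it. By Haar invariance, $O_j$ therefore remains a uniform isometry from $U^\perp$ onto $(O_jU)^\perp$. Consequently,
$$
x_{t+1}=\bar x+4\phi_j(t)\operatorname{dist}(x_t,U)\,o.
$$
Here $\bar x$ is determined, $\operatorname{dist}(x_t,U)\ge r_t$, and $o$ is uniform on the unit sphere of a subspace of dimension at least $m-2\tau$.

We have $r_{t+1}=\|\Pi x_{t+1}\|$ for a determined orthogonal projector $\Pi$ of corank at most $2\tau$. By the symmetry of $o$ and the triangle inequality, the conditional mean of $r_{t+1}$ is at least
$$
2r_t\,\mathbb E\|\Pi o\|\ge2r_t\,\mathbb E\|\Pi o\|^2\ge2r_t\Big(1-\frac{2\tau}{m-2\tau}\Big)\ge\frac43r_t.
$$
Thus $\mathbb E\|x_t\|\ge(4/3)^t$, which proves (a).

**Part (b).** Put $\alpha=e^{-\epsilon^2m/128}$. If $\alpha>1/40$, the claim follows from (a). Otherwise $m>400$, and we set $\tau=\lfloor m/(40\alpha)\rfloor\ge m$.

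*Step 1: a hidden direction.* Fix at most $2\tau$ vectors $v_i$ of norm at most one. Let $b=g/\|g\|$ with $g$ standard Gaussian in $\mathbb R^m$. By (F4) and (F5), all $|g^\top v_i|$ are at most $\epsilon\sqrt m/8$ with probability at least $(1-\alpha)^{2\tau}\ge e^{-m/10}$. Excluding the event $\|g\|\le\sqrt m/2$ gives
$$
\Pr\big(|b^\top v_i|\le\epsilon/4\ \ \forall i\big)\ge e^{-m/10}-e^{-0.3m}\ge e^{-\tau/5}.\tag{25}
$$

*Step 2: the plant.* Use (15) with $y_0=1$, $\xi_0=0$ and $b_t=\sum_j\phi_j(t)b^j$, where the $b^j$ are unit vectors. Flip their signs successively so that neighbors have nonnegative inner product. Then $1/2\le\|b_t\|^2\le1$, and the model has drift at most $2/\tau$ or dwell time $\tau$.

For a frozen $b$ and any initial state, the inputs $u_0=-2y_1b/\|b\|^2$ and $u_1=0$ give $x_2=0$. Their cost is at most $\|x_0\|^2+17y_1^2\le86\|x_0\|^2$. Hence $\theta_t\in\Theta$.

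Put $v_t=\xi_t/\|\xi_t\|$, with $v_t=0$ if $\xi_t=0$. Call $b^j$ *hidden* if $|v_t^\top b^j|\le\epsilon/4$ whenever $\phi_j(t)>0$. This property does not depend on the sign of $b^j$. If all $b^j$ are hidden, then $|b_t^\top v_t|\le\epsilon/4$ for all $t$.

*Step 3: deterministic controllers.* Run the controller on (15) with $b_t=0$. This gives $y_t=2^t$ and a fixed sequence $v_t$. By (25), every $b^j$ can be chosen hidden from this sequence. Add the linear perturbation
$$
-(b_t^\top v_t)\,v_t^\top\xi
$$
to the equation for $y$. It has norm at most $\epsilon/4$ and cancels $b_t^\top\xi_t$ along the simulated trajectory. By induction, the true trajectory equals the simulated one, so $y_t=2^t$.

*Step 4: randomized controllers.* Draw the $b^j$ independently and uniformly, before the sign flips. Draw independent $\zeta_t$ uniformly from $[-1,1]$, and add the $\epsilon$-Lipschitz perturbation $\epsilon\zeta_t\|\xi\|$ to the equation for $y$. With $\zeta'_t=\zeta_t+b_t^\top v_t/\epsilon$,
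$$
y_{t+1}=2y_t+\epsilon\zeta_t'\|\xi_t\|.\tag{26}
$$

Fix the seed and a horizon $t$ that is a multiple of $\tau$. The trajectory is a function of $\zeta'=(\zeta_0',\dots,\zeta'_{t-1})$ alone, and $v_i$ depends only on the entries before $i$. Given the $b^j$, the density of $\zeta'$ is
$$
2^{-t}\prod_{i<t}\mathbf 1\{|\zeta_i'-b_i^\top v_i/\epsilon|\le1\}.
$$
Fix $\zeta'\in[-3/4,3/4]^t$, which fixes the $v_i$. The product equals one if the relevant $b^j$ are hidden before time $t$, and there are at most $t/\tau+1$ of them. By (25), the density averaged over the $b^j$ is at least $2^{-t}e^{-(t+\tau)/5}$ on this cube.

Let $\mathbb E'$ denote the uniform average over the cube. Jensen's inequality, applied successively to (26), gives $\mathbb E'|y_t|\ge2^t$. Therefore
$$
\mathbb E|y_t|\ge(3/4)^te^{-(t+\tau)/5}\,\mathbb E'|y_t|\ge e^{-\tau/5}\big(\tfrac32e^{-1/5}\big)^t\longrightarrow\infty.
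$$

Steps 3 and 4 show that $\tau^*>\tau$ and $\delta^*\le2/\tau$ in the stated cases. Since $\tau\ge m/(80\alpha)$, this proves (b). ∎

### E Proof of Theorem 4

**Lower bound.** The plants in Appendix D have injective input matrices. A controller with finite gain must choose $u_0=0$, since otherwise $x\ne0$ when $w=0$. A single unit disturbance at time zero then produces the initial state used in Appendix D.

Use the first constant piece of the switching construction, keep that model forever, and turn off the perturbation after $\tau$ steps. Part (a) gives
$$
\log\gamma^*\ge\lfloor m/8\rfloor\log(4/3)\ge m/64,
$$
which suffices if $\alpha>1/40$. Otherwise, Step 3 gives $\log\gamma^*\ge\tau\log2$ with $\tau\ge m/(80\alpha)$. In both constructions $\|p_t\|\le\epsilon\|x_t\|$.

**Upper bound.** Put $W=\|w\|_2$ and
$$
a_t=\big(\|z_{0:t-1}\|_2^2+\|x_t\|^2\big)^{1/2},
$$
which is nondecreasing. Apply zero input until the state first becomes nonzero, and then operate in rounds. A round starting at $t_0$ calls Learn$(2a_{t_0})$ with net probes. From $t'=t_0+L$ on, it applies the returned gain. The next round starts when $a_t>\Gamma^5a_{t'}$.

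By (16),
$$
\|p_t+w_t\|\le a_{t_0}+W+\epsilon\sum_{i=t_0}^t\|z_i\|.
$$
Lemma 3 and the inequality $a_{t'}\le S_{t'}$ show that, until the round ends,
$$
a_t\le\Gamma^{3L+5}(4a_{t_0}+W).\tag{27}
$$

Suppose that $a_{t_0}\ge W$. Then (12) and (13) hold, so the returned gain is $1$-admissible by Lemmas 1(a) and 2. While this gain is applied, (16) and (18) give
$$
\|z_{0:t}\|_2\le a_{t'}+2\Gamma^4\big(a_{t'}+W+\epsilon\|z_{0:t}\|_2\big).
$$
Thus $\|z_{0:t}\|_2\le10\Gamma^4a_{t'}$, and the round never ends.

Every round that ends must therefore have started with $a_{t_0}<W$. Its last step satisfies $a_{t+1}\le\Gamma^2(a_t+W)$. By (27), the next round starts with $a\le6\Gamma^{3L+7}W$. The first round starts with $a\le W$, so this bound holds at the start of every round. Applying (27) once more gives $\|x\|_2\le\Gamma^{7L}W$.

Since $L\le2\Gamma^4m5^k$, we conclude that $\log\gamma^*\le7L\log\Gamma\le Cme^{C\epsilon^2m}$. ∎

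## References

[1] F. Zhao and F. Dörfler. Adaptive linear quadratic control of unknown linear time-varying systems via policy gradient methods. arXiv:2607.03251, 2026.

[2] J. Yu, V. Gupta and A. Wierman. Online adversarial stabilization of unknown linear time-varying systems. arXiv:2304.02878, 2023.

[3] M. Bartos, J. Köhler, F. Dörfler and M. N. Zeilinger. Stability of certainty-equivalent adaptive LQR for linear systems with unknown time-varying parameters. arXiv:2511.08236, 2025.

[4] Y. Luo, V. Gupta and M. Kolar. Dynamic regret minimization for control of non-stationary linear dynamical systems. *Proc. ACM Meas. Anal. Comput. Syst.*, 6(1), 2022.

[5] C. E. Rohrs, L. Valavani, M. Athans and G. Stein. Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics. *IEEE Trans. Automat. Control*, 30(9), 1985.

[6] K. S. Tsakalis and P. A. Ioannou. *Linear Time-Varying Systems: Control and Adaptation*. Prentice Hall, 1993.

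[7] P. A. Ioannou and J. Sun. *Robust Adaptive Control*. Prentice Hall, 1996.

[8] S. J. Cusumano and K. Poolla. Adaptive control of uncertain systems: A new approach. *American Control Conference*, 1988.

[9] X. Chen, U. Ghai, E. Hazan and A. Megretski. Robust online control with model misspecification. arXiv:2107.07732, 2021.

[10] X. Chen and E. Hazan. Black-box control for linear dynamical systems. *COLT*, 2021.

[11] S. S. Du, S. M. Kakade, R. Wang and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

[12] T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

[13] E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sbornik*, 64, 1989.

[14] I. Bárány and Z. Füredi. Approximation of the sphere by polytopes having few vertices. *Proc. Amer. Math. Soc.*, 102, 1988.

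[15] A. Lamperski. Computing stabilizing linear controllers via policy iteration. *IEEE CDC*, 2020.

[16] J. C. Perdomo, J. Umenberger and M. Simchowitz. Stabilizing dynamical systems via policy gradient methods. *NeurIPS*, 2021.

[17] F. Zhao, X. Fu and K. You. Convergence and sample complexity of policy gradient methods for stabilizing linear systems. arXiv:2205.14335, 2022.

[18] W. S. Lee, B. D. O. Anderson, R. L. Kosut and I. M. Y. Mareels. A new approach to adaptive robust control. *Int. J. Adaptive Control Signal Process.*, 7, 1993.

[19] J. Coulson, J. Lygeros and F. Dörfler. Data-enabled predictive control: In the shallows of the DeePC. *European Control Conference*, 2019.

[20] M. Simchowitz, R. Boczar and B. Recht. Learning linear dynamical systems with semi-parametric least squares. *COLT*, 2019.

[21] E. Minasyan, P. Gradu, M. Simchowitz and E. Hazan. Online control of unknown time-varying dynamical systems. *NeurIPS*, 2021.

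[22] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[23] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62, 1967.

[24] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.
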